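# The Price of Dataset Inference: How Much Data Must an Owner Hold Out?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset inference settles ownership disputes by comparing a suspect model's behaviour on the owner's training data and on held-out data. Unlike a watermark, it appears to cost no accuracy. We study its cost when the owner does not know the data distribution. Our tasks have $d$ parameters, squared loss and a prior shared by all parties. The thief has unlimited computation and accepts $R$ times the Bayes risk of the $m$ stolen records.

Without held-out data, the least risk at which the thief defeats every valid test is exactly the Bayes risk plus the variance of the Bayes learner. Hence $R=2$ always suffices. For $R>2$, consider any task whose Bayes risk falls by at most a constant factor when the data are tripled. Reliable detection at half of the training sizes between $m$ and $2m$ then requires $\Omega(m\min\{1,(R-2)/d\})$ held-out records.

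For high-dimensional Gaussian classification with a weak prior, we find the exact limiting power. A calibrated margin test attains it, and no watermark that gives up the same accuracy does better. Finally, in Gaussian linear regression with a diffuse prior and $m\ge 2d+8$, keeping the training set from the thief gives the same protection, up to constants, as $\sqrt m$ held-out records.

## 1 Introduction

A trained model is expensive to build and cheap to copy. Maini, Yaghini and Papernot (2021) proposed *dataset inference* (DI) as a remedy. The owner checks whether a suspect model has larger margins on her training records than on other records from the same distribution. They attribute her advantage to her possession of the training set, and stress that she need not alter her model. In a linear example, they prove that the success of DI does not depend on the training size $m$.

That theorem lets the owner know the data distribution, and it fixes the suspect's training rule. An owner who knew the distribution, however, would have no need for data. She learns about it from records, and any record she reserves for a dispute is one she could have trained on. We therefore ask: *how much data must an owner hold out to catch a thief who adapts to her test?*

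Our starting point is that the thief need not make his model independent of the stolen data. He only has to make it look independent to the owner. He can do this by sampling what an innocent developer would have produced, conditionally on the stolen records. The owner's evidence then comes entirely from information that the thief did not obtain.

Our contributions are as follows. They assume a shared prior and, unless stated otherwise, squared loss.

- For every task, we determine the exact cost of perfect evasion when the owner has no held-out data (Theorem 1).
- For every task, we bound the evidence supplied by held-out records in terms of the accuracy they would have added. The bound has an extra term that telescopes over training sizes (Theorem 2). On a fixed task with a polynomial learning curve, $o(m)$ held-out records are useless against any fixed $R>2$ for most $m$.
- In a Gaussian classification task with a weak prior, we find the optimal power as $d\to\infty$, including its constant. Calibrated DI is optimal there among all ownership schemes, watermarks included (Theorem 3).
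- In Gaussian linear regression with a diffuse prior and $m\ge2d+8$, we find the evasion thresholds up to constants. With $k\le m$ held-out records, they are $R\asymp1+dk/m$ for a thief who steals the data and $R\asymp1+d(k+\sqrt m)/m$ for one who steals only the least-squares model (Theorem 4).

The lower bounds allow the owner to see the suspect's weights, reveal all her records and generate unlimited synthetic data.

## 2 Related Work

**Dataset Inference.** Szyller et al. (2023) analyse false positives of the original test and evade it empirically by adversarial training. Zhang et al. (2024) explain why false positive rates are hard to certify without control of the null hypothesis. Recent methods replace held-out data with generated data (Zhao et al., 2025; Rossi et al., 2026). We bound every valid test against an adaptive thief.

**Membership Inference.** Dwork et al. (2015) trace individuals from any sufficiently accurate estimate of a mean, using reference samples. Our Gaussian test belongs to the same family of correlation tests. The closest lower bounds are those of Haghifam, Smith and Ullman (2025). They bound the number of reference samples needed to test one record against a noisy Gaussian mean. Our owner tests the whole training set, and Theorems 1 and 2 allow any family of distributions.

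**Stability.** An owner who knows the distribution can test whether a model is independent of her sample. Bun et al. (2023) show that achieving such independence when estimating $d$ marginals costs nearly a factor $d$ in samples. We quantify how much cheaper evasion is when the owner's knowledge is limited. Shared priors have been used to limit an attacker's knowledge by Elder (2016) and Kaplan et al. (2025).

**Watermarking.** Additive watermarks with correlation detectors are classical (Cox et al., 1997; Cohen and Lapidoth, 2002). In our setting, the distortion is a loss of statistical efficiency and innocent parties estimate the same unknown target. The correspondence between splitting a Gaussian sample and adding Gaussian noise is known in selective inference (Rasines and Young, 2023).

**Techniques.** It is well known that posterior sampling doubles squared error; see Blau and Michaeli (2018). The proof of Theorem 2 combines the worst-additive-noise argument (Diggavi and Cover, 2001) with a telescoping of conditional information, as in Raghavendra and Tan (2012).

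## 3 Threat Model and Definition of an Ownership Test

A *task* consists of a random distribution $\mathcal D$ on a standard Borel space and a target $\mu=\mu(\mathcal D)\in\mathbb R^d$ with $\mathbb E\|\mu\|^2<\infty$. The law of $\mathcal D$, called the prior, represents public knowledge. Records $Z_1,Z_2,\dots$ are i.i.d. given $\mathcal D$.

A model $\theta\in\mathbb R^d$ has loss $\|\theta-\mu\|^2$, and its *risk* is its expected loss. The Bayes learner and its risk are
$$f_n=\mathbb E[\mu\mid Z_{1:n}],\qquad r_n=\mathbb E\|f_n-\mu\|^2 .$$
The sequence $r_n$ is nonincreasing, and we assume that it is positive. Logarithms are natural, and $\Phi$ is the standard Gaussian CDF.

The owner has a training set $S=Z_{1:m}$ and a held-out set $S_0=Z_{m+1:N}$, where $N=m+k$. By not training on $S_0$, she passes up a relative reduction in risk of
$$a=1-r_N/r_m .$$

**Definition 1 (Suspects).** An *independent model* is conditionally independent of the owner's records and random coins given $\mathcal D$. A *data thief* computes a model from $S$ and his own coins. A *model thief* computes one from the owner's released model and his own coins.

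**Definition 2 (Ownership Test).** A test sees all the owner's records and coins, together with the suspect model. It either accuses or is inconclusive. It has *level* $\alpha$ if it accuses every independent model with probability at most $\alpha$. Its *power* against a thief is the probability that it accuses him.

Probabilities include the draw of $\mathcal D$, so our lower bounds also cover tests that are valid for each $\mathcal D$ separately. As in a two-sample test, validity is required however much data the innocent developer has.

## 4 Limits of Dataset Inference

Every independent model gives the thief something to imitate.

**Lemma 1 (Imitation).** *Let $\theta^\circ$ be an independent model, and let a data thief draw $\theta$ from the conditional law of $\theta^\circ$ given $S$. His risk is $r_m+\mathbb E\|\theta^\circ-f_m\|^2$. With $I=I(\theta^\circ;S_0\mid S)$, the power $\beta$ of any level-$\alpha$ test against him satisfies*
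$$\sqrt\beta\le\sqrt\alpha+\sqrt I\qquad\text{and}\qquad\beta\le\alpha+\sqrt{I/2}.$$

The proofs for this section are in Appendix A.

### 4.1 No Held-Out Data

Call a thief *invisible* if, for every $\alpha$, every level-$\alpha$ test has power at most $\alpha$ against him. The variance of the Bayes learner is
$$V_m=\mathbb E\big\|f_m-\mathbb E[f_m\mid\mathcal D]\big\|^2.$$
The bias–variance decomposition gives $V_m\le r_m$.

**Theorem 1 (Exact Cost of Evasion).** *For every task with $k=0$, the minimum risk of an invisible data thief is $r_m+V_m\le2r_m$.*

The thief thus pays the learner's squared bias once and its variance twice. He draws a distribution from the posterior and outputs the average of the Bayes learner over synthetic training sets from that distribution. Synthetic held-out data cannot help the owner, since generating them is part of her test.

### 4.2 Limited Held-Out Data

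Fix $R>2$ and put $s_m=(R-2)r_m/d$. The *posterior thief* draws a sample from the posterior of $\mu$ given $S$ and adds $\mathcal N(0,s_mI_d)$. He imitates the independent model $\theta^\circ=\mu+\mathcal N(0,s_mI_d)$, and his risk is exactly $Rr_m$. Write $I(m,k)=I(\theta^\circ;S_0\mid S)$.

**Theorem 2 (Evidence Costs Accuracy).** *For every task and every $R>2$, there are numbers $\Psi_n\in\big[0,\frac d2\log\frac{R-1}{R-2}\big]$ such that, for all $m$ and $k$,*
$$I(m,k)\le\frac d2\log\frac{R-1}{R-1-a}+\Psi_m-\Psi_{m+k}.\tag{1}$$
*In the Gaussian task of §5, equality holds and $\Psi_n$ is constant.*

For small $a$, the first term is about $ad/(2(R-1))$. The other two terms telescope. Up to these terms, no task converts forgone accuracy into evidence against this thief faster than the Gaussian one.

**Corollary 1 (Size of the Held-Out Set).** *For every task, $R>2$ and $1\le k\le M$,*
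$$\frac1M\sum_{m=M}^{2M-1}I(m,k)\le\frac{kd\,\big(1+\log(r_M/r_{3M})\big)}{2(R-2)M}.$$
*In particular, if level $0.01$ and power $0.99$ are attainable against the posterior thief for at least half of these $m$, then*
$$k\ge\frac{0.8\,(R-2)\,M}{d\,\big(1+\log(r_M/r_{3M})\big)}.$$

If $r_n\asymp n^{-p}$, the logarithm is bounded. For a fixed task of this kind and a fixed $R>2$, the owner must therefore hold out a constant fraction of her data, however much she collects.

Imitation also gives bounds that do not involve $d$.

**Proposition 1 (Other Measures of Complexity).**

*(a) Let $\varepsilon_m=I(\mathcal D;Z_{m+1}\mid Z_{1:m})$, the excess log loss of the Bayes predictor of the next record. For every $m$, some data thief of risk $2r_m$ satisfies Lemma 1 with $I\le k\varepsilon_m$.*

*(b) Consider classification with labels given by a member of a finite class $\mathcal H$, under any prior. Some data thief has expected error at most $(1+\log|\mathcal H|)/m$ and satisfies the power bounds of Lemma 1. The average of his $I$ over $M\le m<2M$ is at most $k\log|\mathcal H|/M$.*

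## 5 Optimal Dataset Inference

**Setup.** We adapt the linear example of Maini et al. so that the signal has to be learned. The label $y$ is uniform on $\{\pm1\}$, and
$$x=y\mu+\mathcal N(0,I_d),\qquad\mu\sim\mathcal N(0,I_d/t).$$
A model $\theta$ predicts $\operatorname{sgn}\langle\theta,x\rangle$. The vectors $z_i=y_ix_i\sim\mathcal N(\mu,I_d)$ are sufficient for $\mu$, and
$$f_n=\frac{\sum_{i\le n}z_i}{n+t},\qquad r_n=\frac d{n+t},\qquad a=\frac k{N+t}.$$

### 5.1 Ownership Tester

The owner releases $f_m$. Let $G(\theta)$ be the mean margin $y\langle\theta,x\rangle$ on $S$ minus the mean margin on $S_0$. This is the statistic of Maini et al. We calibrate it with the model $f_N$ that the owner could have trained on all her records:
$$T=\sqrt{\frac{mk}N}\;\frac{G(\theta)-G(f_N)}{\|\theta-f_N\|}.$$
The *calibrated test* accuses when $T>q_\alpha$, where $q_\alpha=\Phi^{-1}(1-\alpha)$.

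### 5.2 Dataset Inference versus Watermarking

A general *ownership scheme* computes a released model $f$ from all $N$ records and secret coins, and later runs any test. This covers watermarks, fingerprints and DI. The posterior expected loss of $f$ is $r_N+\|f-f_N\|^2$, so we say that the scheme *forgoes* $\|f-f_N\|^2$.

We let $d\to\infty$ and write $o_P(1)$ for a term that tends to zero in probability. Releasing $f_m$ forgoes $(1+o_P(1))(r_m-r_N)$. A thief is *$R$-accurate* if his loss is at most $(1+o_P(1))Rr_m$.

**Theorem 3 (Optimal Power).** *Fix $\alpha\in(0,1)$. Let $m,k\ge1$, $t>0$ and $R\ge2$ depend on $d$, with*
$$\frac{Rt}m\to0,\qquad\frac{ad}{R-1}\to\delta^2,\qquad 0\le\delta<\infty.$$

*(a) The calibrated test has level exactly $\alpha$, even conditionally on $\mu$. Against every $R$-accurate data thief, its power is at least*
$$\Phi(\delta-q_\alpha)-o(1).$$
*Against every data thief of risk at most $Rr_m$, its power is at least $(1-1/L)\,\Phi(\delta/\sqrt L-q_\alpha)-o(1)$ for each fixed $L>1$.*

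*(b) Take any ownership scheme that forgoes at most $(1+o_P(1))(r_m-r_N)$. The model thief who adds $\mathcal N(0,(R-1)r_mI_d/d)$ is $R$-accurate. Every level-$\alpha$ test has power at most*
$$\Phi(\delta-q_\alpha)+o(1)$$
*against him.*

*(c) Suppose instead that $R\in[1,2)$ is fixed and $t/m\to0$. Then a level-$\alpha$ test with no held-out data has power $1-o(1)$ against every $R$-accurate data thief.*

The proof is in Appendix B. In this task, ownership is free below $R=2$. From $R=2$ onwards, reaching a power $\beta>\alpha$ costs
$$a\sim\frac{R-1}{d}\big(q_\alpha+\Phi^{-1}(\beta)\big)^2,$$
whenever this fraction is below one. For $R\ge3$, small $a$ and a weak prior, this matches Corollary 1 up to a constant factor. The reason DI is optimal is that $f_m-f_N$ acts as a Gaussian watermark, whose key is the held-out set.

**Example.** Take $d=1000$, $N=50{,}000$, a weak prior, $R=3$ and $\alpha=0.01$. With 50 held-out records, the limiting formula gives a power of about $0.05$, even if the owner reveals her whole training set. A power of $0.99$ requires about 2,200 held-out records.

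## 6 Model Theft versus Data Theft

In §5, the model $f_m$ is a sufficient statistic, so stealing it is as good as stealing $S$. In regression, the owner also knows her training inputs, which describe the shape of her model's uncertainty. This lets us measure the advantage of possessing the training set.

**Setup.** Let $x\sim\mathcal N(0,I_d)$, $y=\langle\mu,x\rangle+\mathcal N(0,1)$ and $\mu\sim\mathcal N(0,\tau^2I_d)$. The loss is now the excess prediction error. The owner releases the least-squares fit $f$ to $S$, whose risk is $r=d/(m-d-1)$. Put
$$\Lambda_{\rm data}=\frac{dk}m,\qquad\Lambda_{\rm model}=\frac{d\,(k+\sqrt m)}m .$$

**Theorem 4 (Value of a Secret Training Set).** *For every $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $m\ge2d+8$, $0\le k\le m$ and $R\ge1$, and let $\tau$ be sufficiently large in terms of the other parameters. For each of the two kinds of thief, with the corresponding $\Lambda$:*

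*(a) If $R\le c\Lambda$, one test of level $\eta$ has power at least $1-\eta$ against every such thief of risk at most $Rr$.*

*(b) If $R\ge C(1+\Lambda)$, some such thief of risk at most $Rr$ holds every level-$\alpha$ test to power at most $\alpha+\eta$.*

The proof is in Appendix C. For example, let $m=3d$ and $k=0$. A data thief escapes at $R=2$, while a model thief needs $R\asymp\sqrt d$. With $k=m$, both need $R\asymp d$.

## 7 Discussion and Conclusion

Against an adaptive data thief who accepts twice the Bayes risk, all of the owner's evidence comes from her held-out records. She could have trained on those records, so DI has a cost in accuracy. In the Gaussian task, that cost is asymptotically equal to the cost of the best watermark.

The results have limits. Corollary 1 averages over training sizes, and we do not claim it for each $m$ separately. It is informative only when $(R-2)m$ exceeds $d$, so it does not conflict with experiments on overparameterized networks. The general thief must sample from a posterior, which is efficient in §5 and §6 but may be hard elsewhere. Finally, our tests read the suspect's weights.

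It remains open whether a computationally bounded thief can be caught with far fewer held-out records on a natural task.

# Appendix

## A Limits of Dataset Inference

### A.1 Imitation (Lemma 1)

The output $\theta$ of any data thief is conditionally independent of $(\mathcal D,S_0)$ given $S$. Hence $\mathbb E[\mu\mid S,\theta]=f_m$, and
$$\mathbb E\|\theta-\mu\|^2=r_m+\mathbb E\|\theta-f_m\|^2.\tag{2}$$
For the imitating thief, $(S,\theta)$ has the same law as $(S,\theta^\circ)$. This gives his risk.

Let $P$ and $Q$ be the laws of $(S,S_0,\theta^\circ)$ and $(S,S_0,\theta)$. Then $Q=P_S\,P_{S_0\mid S}\,P_{\theta^\circ\mid S}$, so $\mathrm{KL}(P\|Q)=I$ by definition.

Suppose that a test accuses with probability $\alpha'\le\alpha$ under $P$ and $\beta$ under $Q$. Data processing and the inequality $\mathrm{KL}(p\|q)\ge\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$ give $(\sqrt\beta-\sqrt{\alpha'})^2\le I$. Pinsker's inequality gives $\beta-\alpha'\le\sqrt{I/2}$. Neither power bound uses the loss function or the model space. ∎

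### A.2 Exact Cost of Evasion (Theorem 1)

**Upper bound.** Apply Lemma 1 to $\theta^\circ=\mathbb E[f_m\mid\mathcal D]$. This is a function of $\mathcal D$, so it is an independent model. Since $S_0$ is empty, $I=0$. The thief is therefore invisible, and his risk is $r_m+V_m$.

**Lower bound.** For an integer $B\ge1$, let
$$v_B(\mathcal D)=\inf_{w\in\mathbb R^d}\mathbb E\big[\min\{\|w-f_m\|^2,B\}\mid\mathcal D\big].$$
Consider the test that accuses $\theta$ with probability $1-\min\{\|\theta-f_m\|^2,B\}/B$. Conditioning on $\mathcal D$ and on an independent model shows that it has level $1-\mathbb Ev_B/B$. An invisible thief therefore satisfies
$$\mathbb E\|\theta-f_m\|^2\ge\mathbb Ev_B\qquad\text{for every }B.$$

Let $v(\mathcal D)=\min_w\mathbb E[\|w-f_m\|^2\mid\mathcal D]$, so that $\mathbb Ev=V_m$. We claim that $v_B\uparrow v$ almost surely.

Fix $\mathcal D$ with $v<\infty$, and choose $w_B$ that attains $v_B\le v$ to within $1/B$. The sequence $w_B$ is bounded. Otherwise, along a subsequence, the truncated losses would tend to infinity pointwise, contradicting Fatou's lemma. If $w$ is a limit point, Fatou's lemma gives
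$$\lim_Bv_B\ge\mathbb E[\|w-f_m\|^2\mid\mathcal D]\ge v.$$
This proves the claim. Monotone convergence and (2) now show that the risk is at least $r_m+V_m$. ∎

### A.3 Evidence Costs Accuracy (Theorem 2)

Let $g$ be a standard Gaussian vector independent of everything else, and let $h$ denote differential entropy. Define
$$H_n(s)=h(\mu+\sqrt s\,g\mid Z_{1:n}),\qquad\Psi_n=H_n(s_n)-\tfrac d2\log(2\pi es_n).$$
Conditioning further on $\mu$ bounds $H_n(s)$ from below. Subtracting $f_n$ and using the Gaussian maximum-entropy bound controls it from above:
$$\tfrac d2\log(2\pi es)\le H_n(s)\le\tfrac d2\log\big(2\pi e(s+r_n/d)\big).\tag{3}$$
Since $s_n=(R-2)r_n/d$, this proves the stated range of $\Psi_n$. We also have
$$I(m,k)=H_m(s_m)-H_N(s_m).\tag{4}$$

The last term uses the noise level $s_m$, whereas $\Psi_N$ uses $s_N\le s_m$. To compare them, we show that
$$H_N(s_m)-H_N(s_N)\ge\frac d2\log\frac{r_N+ds_m}{r_N+ds_N}.\tag{5}$$
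There is nothing to prove if $s_m=s_N$. Otherwise put $w=s_m-s_N$ and $b=s_N+r_N/d$. Let
$$Y=\mu+\sqrt{s_N}\,g+W,$$
where $W\sim\mathcal N(0,wI_d)$ is independent of everything else. The left side of (5) equals
$$I(W;Y\mid Z_{1:N})=h(W)-h(W\mid Y,Z_{1:N}).$$
The estimator $\frac w{w+b}(Y-f_N)$ of $W$ has mean squared error $dwb/(w+b)$. The maximum-entropy bound therefore gives
$$h(W\mid Y,Z_{1:N})\le\frac d2\log\frac{2\pi e\,wb}{w+b}.$$
Subtracting this from $h(W)=\frac d2\log(2\pi ew)$ leaves $\frac d2\log\frac{w+b}b$, which is the right side of (5).

Combining (4) and (5),
$$\begin{aligned}I(m,k)&\le\Psi_m-\Psi_N+\frac d2\log\frac{s_m(r_N+ds_N)}{s_N(r_N+ds_m)}\\&=\Psi_m-\Psi_N+\frac d2\log\frac{(R-1)r_m}{r_N+(R-2)r_m}.\end{aligned}\tag{6}$$
Substituting $r_N=(1-a)r_m$ gives (1).

In the Gaussian task, the posterior is $\mathcal N(f_n,r_nI_d/d)$, so the upper bound in (3) is an equality. Then $\Psi_n$ is constant, and (5) and (1) are equalities. ∎

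### A.4 Size of the Held-Out Set (Corollary 1)

The weighted AM–GM inequality gives
$$\frac{r_N+(R-2)r_m}{R-1}\ge r_N^{1/(R-1)}\,r_m^{(R-2)/(R-1)}.$$
Thus (6) implies $I(m,k)\le F_m-F_{m+k}$, where $F_n=\Psi_n+\frac d{2(R-1)}\log r_n$. Summing over $m$,
$$\sum_{m=M}^{2M-1}I(m,k)\le\sum_{i=0}^{k-1}(F_{M+i}-F_{2M+i})\le\frac{kd}2\left(\log\frac{R-1}{R-2}+\frac{\log(r_M/r_{3M})}{R-1}\right).$$
The first claim follows from $\log\frac{R-1}{R-2}\le\frac1{R-2}$.

By Lemma 1, level $0.01$ and power $0.99$ require $I(m,k)\ge(\sqrt{0.99}-0.1)^2>0.8$. If this holds for half of the sizes, the average is at least $0.4$. Rearranging gives the second claim. ∎

### A.5 Other Measures of Complexity (Proposition 1)

(a) Imitate $\theta^\circ=\mu$, which gives risk $2r_m$. The held-out records are independent given $(\mathcal D,S)$, so
$$I(\mu;S_0\mid S)\le I(\mathcal D;S_0\mid S)\le\sum_{i=1}^kI(\mathcal D;Z_{m+i}\mid S)=k\varepsilon_m.$$

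(b) Imitate the true classifier $h^*=h^*(\mathcal D)$. The thief's output is almost surely consistent with $S$. By a union bound, its error exceeds $x$ with probability at most $\min\{1,|\mathcal H|e^{-mx}\}$. Integrating over $x$ gives the error bound.

With $\mathsf H$ denoting Shannon entropy, $I=\mathsf H(h^*\mid Z_{1:m})-\mathsf H(h^*\mid Z_{1:m+k})$. The sum over $m$ telescopes to at most $k\log|\mathcal H|$. ∎

## B Optimal Power (Theorem 3)

### B.1 Preliminaries

If $W\sim\mathcal N(0,vI_d)$ is independent of $b$, then
$$\|b+W\|^2=(1+o_P(1))(\|b\|^2+dv).\tag{7}$$
Indeed, the conditional variance is $4v\|b\|^2+2dv^2\le\frac2d(\|b\|^2+dv)^2$.

For a data thief, put $u=\theta-f_m$. The vector $f_m-\mu\sim\mathcal N(0,r_mI_d/d)$ is independent of $u$. By (7), an $R$-accurate thief has
$$\|u\|^2\le\big((1+o_P(1))R-1\big)r_m.\tag{8}$$
For $R\ge2$, the right side is $(1+o_P(1))(R-1)r_m$.

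Let $\bar z$ and $\bar z_0$ be the means of the $z_i$ over $S$ and $S_0$.

### B.2 The Calibrated Test

**Level.** Put $g=\sqrt{mk/N}\,(\bar z-\bar z_0)$, so that
$$T=\frac{\langle g,\theta-f_N\rangle}{\|\theta-f_N\|}.$$
Given $\mu$, the vectors $g$ and $f_N$ are jointly Gaussian and uncorrelated, and $g\sim\mathcal N(0,I_d)$. For an independent model $\theta$, the vector $g$ is therefore independent of $\theta-f_N$, which is nonzero almost surely. Hence $T\sim\mathcal N(0,1)$.

**Power.** Let $\sigma^2=ar_m/d$. We have
$$f_m-f_N=\frac k{N+t}(f_m-\bar z_0)=\sigma g',$$
where $g'$ is standard Gaussian and independent of $(S,\theta)$. This holds because, given $S$,
$$\bar z_0\sim\mathcal N\Big(f_m,\big(\tfrac1{m+t}+\tfrac1k\big)I_d\Big).$$

The coordinates of $\bar z-f_m$ have variance $t/(m(m+t))$. Splitting $\bar z-\bar z_0$ into $f_m-\bar z_0$ and $\bar z-f_m$ therefore gives
$$g=\sqrt{1-\kappa^2}\,g'+\kappa g'',\qquad\kappa^2=\frac{kt}{N(m+t)}\le\frac{at}m,$$
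where $g''$ is standard Gaussian. Since $\kappa^2d=O(Rt/m)\to0$, we obtain
$$T=(1-o(1))\,T'+o_P(1),\qquad T'=\frac{\|g'\|^2+\langle b,g'\rangle}{\|b+g'\|},\qquad b=\frac u\sigma.$$

The vector $b$ is independent of $g'$, so we may condition on it. Fix $\delta'\ge0$ and $q\in\mathbb R$. We claim that, uniformly over $b$ with $d/\|b\|\ge\delta'$,
$$\mathbb P(T'>q\mid b)\ge\Phi(\delta'-q)-o(1).\tag{9}$$

*Case 1: $\|b\|<d^{3/4}$.* The numerator of $T'$ is $(1+o_P(1))d$, and its denominator is at most $(1+o_P(1))d^{3/4}$. Thus $T'\to\infty$ in probability.

*Case 2: $\|b\|\ge d^{3/4}$.* The denominator is $(1+o_P(1))\|b\|$. With $\zeta=\langle b,g'\rangle/\|b\|\sim\mathcal N(0,1)$, we get $T'\ge\zeta+\delta'-o_P(1)$.

The error terms in both cases are uniform in $b$, which proves (9).

Now $d/\|b\|=\sqrt{adr_m}/\|u\|$. For an $R$-accurate thief, (8) shows that this is at least $\delta-o_P(1)$. Apply (9) with $\delta'=\max\{\delta-\gamma,0\}$ and $q=q_\alpha+\gamma$, and then let $\gamma\downarrow0$. This gives the first power bound.

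For a thief of risk at most $Rr_m$, equation (2) and Markov's inequality give $\|u\|^2\le L(R-1)r_m$ with probability at least $1-1/L$. On this event $d/\|b\|\ge\delta/\sqrt L-o(1)$, and the same argument gives the second bound. This proves (a).

### B.3 Arbitrary Ownership Schemes

Let $K$ denote all the owner's records and coins. Put $s=(R-1)r_m/d$, which is at least $r_N/d$. Compare the thief's model with the independent model
$$\theta^\circ=\mu+\mathcal N\big(0,(s-r_N/d)I_d\big).$$
Given $K$, the two models have laws
$$\theta\sim\mathcal N(f,sI_d),\qquad\theta^\circ\sim\mathcal N(f_N,sI_d).$$
By (7), the thief's loss is $(1+o_P(1))(\|f-f_N\|^2+r_N+ds)$, so he is $R$-accurate. The assumption on the scheme also gives $\|f-f_N\|/\sqrt s\le\delta+o_P(1)$.

Fix $\gamma>0$. Let $\alpha_K$ be the conditional probability that the test accuses $\theta^\circ$, so that $\mathbb E\alpha_K\le\alpha$. Whenever $\|f-f_N\|/\sqrt s\le\delta+\gamma$, the Neyman–Pearson lemma bounds the conditional power by
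$$\Phi\big(\Phi^{-1}(\alpha_K)+\delta+\gamma\big).$$
This function of $\alpha_K$ is increasing and concave. By Jensen's inequality, the power is at most $\Phi(\delta+\gamma-q_\alpha)+o(1)$. Letting $\gamma\downarrow0$ proves (b).

### B.4 Thieves Below the Factor Two

Accuse when $m\|\theta-\bar z\|^2$ is below the $\alpha$-quantile of $\chi^2_d$, which is $(1+o(1))d$.

Given $\mu$ and an independent model, the statistic is a noncentral $\chi^2_d$ variable. It stochastically dominates the central one, so the test has level $\alpha$.

For an $R$-accurate thief, we use (8) together with $m\|f_m-\bar z\|^2=o_P(d)$. These give $m\|\theta-\bar z\|^2\le(R-1+o_P(1))d$. Since $R<2$, the test accuses with probability $1-o(1)$. This proves (c). ∎

## C Value of a Secret Training Set (Theorem 4)

### C.1 Preliminaries

Let $X$ and $X_0$ be the training and held-out design matrices. Let $W$ collect both matrices and all the label noise, so that $W$ is independent of $\mu$. Write $A_n=\sum_{i\le n}x_ix_i^\top$, $A=A_m$ and $\xi=\mu-f$.

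The vector $\xi$ is a function of $W$. Given $X$ and the training residuals, it has law $\mathcal N(0,A^{-1})$. Our assumption on $m$ gives $d/m\le r\le2d/m\le1$. All $O(\cdot)$ constants below are absolute.

We use three standard facts, valid for $n\ge d+4$.

1. The first two inverse moments are (von Rosen, 1988)
$$\mathbb EA_n^{-1}=\frac{I_d}{n-d-1},\qquad\mathbb E\operatorname{tr}A_n^{-2}=\frac{d(n-1)}{(n-d)(n-d-1)(n-d-3)}.$$
2. For fixed $v\ne0$, we have $\|v\|^2/(v^\top A_n^{-1}v)\sim\chi^2_{n-d+1}$ (Muirhead, 1982).
3. For $x>0$, we have $\mathbb P\big(\lambda_{\min}(A_n)^{1/2}<\sqrt n-\sqrt d-x\big)\le e^{-x^2/2}$ (Davidson and Szarek, 2001).

Write $\xi=A^{-1/2}g$, with $g$ standard Gaussian and independent of $X$. Fact 2 gives
$$\xi^\top A\xi=U,\qquad\|\xi\|^2=U/U',\qquad U\sim\chi^2_d,\quad U'\sim\chi^2_{m-d+1}.\tag{10}$$

**Decoupling.** Given $W$, the law of $f$ is $\mathcal N(-\xi,\tau^2I_d)$. This is within total variation distance $\|\xi\|/\tau$ of $\mathcal N(0,\tau^2I_d)$. We may therefore treat $f$ as independent of $W$, with $\mu=f+\xi$, at a cost of at most $\sqrt r/\tau$ in any probability. The cost is uniform over thieves and tests. The same argument applies to the least-squares fit $f^+$ to all $N$ records.

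### C.2 Detection

If $R\le c\Lambda$, then either $R\le2cdk/m$, or the thief is a model thief and $R\le2cd/\sqrt m$. In both cases $1/d\le R/d\le2c$.

Put $u=\theta-f$ and $\rho=16Rr/\eta$. Both tests below accuse only if $\|u\|^2\le\rho$. A thief of risk at most $Rr$ has $\mathbb E\|u\|^2\le2Rr+2r\le4Rr$. He therefore violates this condition with probability at most $\eta/4$.

For an independent model, $e=\theta-\mu$ is independent of $W$, and $u=e+\xi$. Condition on $e$. If $\|e\|^2>4\rho$, an accusation requires $\|\xi\|^2>\rho$, which has probability at most $\eta/16$. We may thus assume that $\|e\|^2\le4\rho$.

**Case 1: a model thief, with $R\le2cd/\sqrt m$.** Accuse if $\|u\|^2\le\rho$ and
$$\Delta:=u^\top(mI_d-A)u\le\frac{d^2}{4m}.$$

*Power.* After decoupling, the thief's $u$ is independent of $X$. Given $u$, the statistic $\Delta$ has mean zero and variance $2m\|u\|^4$. On the event $\|u\|^2\le\rho$, Chebyshev's inequality bounds the probability of exceeding the threshold by $32m^3\rho^2/d^4=O(c^2/\eta^2)$.

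*Level.* For an independent model,
$$\Delta=e^\top(mI_d-A)e+2e^\top(mI_d-A)\xi+\xi^\top(mI_d-A)\xi.$$
The first term has second moment $2m\|e\|^4\le32m\rho^2$. By Fact 1, the second has second moment
$$4\,\mathbb E\,e^\top(m^2A^{-1}-2mI_d+A)e=\frac{4m(d+1)\|e\|^2}{m-d-1}\le64\rho d.$$
Both terms are therefore at most $d^2/(8m)$ in absolute value, except with probability $O(c^2/\eta^2)$.

By (10), the third term is $U(m-U')/U'$. Chebyshev's inequality gives $U\ge3d/4$ and $m-U'\ge3d/4$, except with probability $O(1/d+m/d^2)=O(c)$. The third term is then at least $9d^2/(16m)$. Hence $\Delta\ge5d^2/(16m)$, and the test does not accuse.

**Case 2: either thief, with $R\le2cdk/m$.** A model thief is a special case of a data thief, so we consider the latter. Accuse if $\|u\|^2\le\rho$ and
$$\Delta':=\frac1k\sum_{(x,y)\in S_0}\langle x,u\rangle\big(y-\langle x,f\rangle\big)\le\frac d{4m}.$$

For thieves and independent models alike, the held-out inputs and noise are independent of $(u,\xi)$. Given $(u,\xi)$, the statistic has mean $\langle u,\xi\rangle$ and variance at most $\|u\|^2(1+2\|\xi\|^2)/k$. Consequently,
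$$\mathbb P\Big(\|u\|^2\le\rho,\ |\Delta'-\langle u,\xi\rangle|>\frac d{10m}\Big)\le\frac{300\rho m^2}{kd^2}=O(c/\eta).$$

*Power.* After decoupling, $\xi\sim\mathcal N(0,A^{-1})$ given $(S,u)$. By Fact 3, $\lambda_{\min}(A)\ge m/25$ except with probability $O(1/d)$. On that event and $\|u\|^2\le\rho$, the conditional variance of $\langle u,\xi\rangle$ is at most $25\rho/m$. Thus $|\langle u,\xi\rangle|\le d/(10m)$, except with further probability $O(\rho m/d^2)=O(c/\eta)$. Then $\Delta'\le d/(5m)$, and the test accuses.

*Level.* For an independent model, $\langle u,\xi\rangle=\|\xi\|^2+\langle e,\xi\rangle$. By (10), $\|\xi\|^2\ge d/(2m)$ except with probability $O(1/d)$. Also $\mathbb E\langle e,\xi\rangle^2\le4\rho r/d$, so $|\langle e,\xi\rangle|\le d/(10m)$ except with probability $O(c/\eta)$. Outside the exceptional events, either $\|u\|^2>\rho$ or $\Delta'\ge3d/(10m)$, and the test does not accuse.

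In both cases, each error probability is at most $\eta/4+O(c/\eta^2)+\sqrt r/\tau$. Taking $c$ small and $\tau$ large proves (a).

### C.3 Evasion

We may assume that $R\ge3$. Put $\nu=1/(N-d-1)$, so that $f^+$ has risk $d\nu$. Note that $r-d\nu=rk\nu$.

**Data thief.** Apply Lemma 1 to $\theta^\circ=\mu+\mathcal N(0,sI_d)$, with $s=(R-2)r/d$. The thief's risk is $2r_m+ds\le Rr$.

The posterior covariances $\Sigma_n=(A_n+\tau^{-2}I_d)^{-1}$ satisfy $\Sigma_m\succeq\Sigma_N$. By concavity of $\log\det$,
$$I=\frac12\,\mathbb E\log\frac{\det(sI_d+\Sigma_m)}{\det(sI_d+\Sigma_N)}\le\frac{\mathbb E\operatorname{tr}(\Sigma_m-\Sigma_N)}{2s}.$$
As $\tau\to\infty$, the right side tends to $rk\nu/(2s)=O(dk/(mR))=O(1/C)$. Lemma 1 gives the claim for large $C$ and $\tau$.

**Model thief.** Now put $s=(R-1)r/d\ge2\nu$. The thief outputs $\theta=f+\mathcal N(0,sI_d)$, which has risk $Rr$. Compare it with the independent model $\theta^\circ=\mu+\mathcal N(0,(s-\nu)I_d)$.

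The owner's records are determined by $f^+$, the full design and the residuals of $f^+$. After decoupling $f^+$, the conditional laws given her records are therefore
$$\theta^\circ\sim\mathcal N\big(f^+,\,sI_d+A_N^{-1}-\nu I_d\big),\qquad\theta\sim\mathcal N(f,sI_d).$$

The eigenvalues $\lambda_i$ of $(A_N^{-1}-\nu I_d)/s$ are at least $-1/2$, so $\lambda_i-\log(1+\lambda_i)\le\lambda_i^2$. The KL divergence of the first law from the second is thus at most
$$\frac{\|f-f^+\|^2}{2s}+\frac{\|A_N^{-1}-\nu I_d\|_F^2}{2s^2}.$$

The vector $f-f^+$ is a function of the design and the residuals, and $f^+-\mu$ has mean zero given these. Hence $\mathbb E\|f-f^+\|^2=r-d\nu=rk\nu$. With $n=N-d$, Fact 1 gives
$$\mathbb E\|A_N^{-1}-\nu I_d\|_F^2=\frac{d\,\big(n+1+d(n-1)\big)}{n(n-1)^2(n-3)}=O(d^2/m^3).$$
The expected divergence is therefore
$$O\Big(\frac{dk}{mR}+\frac{d^2}{mR^2}\Big)=O(1/C).$$
By Pinsker's inequality, every level-$\alpha$ test has power at most $\alpha+O(C^{-1/2})+2\sqrt r/\tau$. Taking $C$ and $\tau$ large proves (b). ∎
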